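# AN ARCSINE BOUND FOR STRATEGIC INFERENCE FROM ORDINAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Libgober (2020) seek a buyer's algorithm with three properties. It sees only the sign of cumulative surplus at each price, it learns at an exponential rate, and it holds a patient seller in Rubinstein's (1993) two-quality market to her profit against rational buyers. We determine how far these properties are compatible. Let $r^*\in(0,1)$ be the relative slack in the lemons condition. An algorithm that sees only signs can deter the seller while attaining a fraction $a$ of Cramér's exponent if and only if $a\le\sin^2(\pi\min\{r^*,1/2\})$. The lower bound uses two prices and allows unlimited computation. It implies that no exponentially accurate sign-based algorithm works for all cost parameters, although a simple rule based on realized surplus does. For $r^*\le1/2$ we also find the exact asymptotic number of mistaken purchases that deterrence requires near indifference.

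## 1. Introduction

A platform that advises consumers may know whether past purchases at some price were worthwhile on balance, without knowing by how much. Can advice based on such a record protect buyers from a strategic seller as well as rational inference does?

Cho and Libgober (2020), henceforth CL, raise this question in the market of Rubinstein (1993). The seller would like to sell her high-quality good to rational buyers and withhold it from algorithmic buyers, who are expensive to serve. CL require the algorithm to use *ordinal* data, namely the sign of cumulative surplus at each price. They also require it to be *efficient*, so that mistakes vanish exponentially fast. Their main proposition states that a boosting algorithm meets both requirements and leads a patient seller to price as if everyone were rational.

This paper shows that these goals conflict, and it computes the tradeoff exactly. Suppose the seller offers a price at which rational buyers are barely willing to purchase. Cumulative surplus at that price is almost a driftless random walk. By the arcsine law, such a walk stays negative from date $an$ to date $n$ with probability close to
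$$A(a)=\frac1\pi\arcsin\sqrt a .$$
An algorithm that sees only signs cannot tell this record from that of a bad price which had a lucky start. If it learns at a fraction $a$ of the best exponential rate, it must reject such records. It therefore stays out of the market with probability at least $A(a)$ while rational buyers purchase, which is the screening the seller wants.

Screening pays once this probability exceeds the slack $r^*$ in the lemons condition. Deterring a patient seller thus requires $A(a)\le r^*$. For example, suppose that her profit on rational buyers in the high state is 90% of her loss on algorithmic buyers. Then the algorithm can keep less than a tenth of the optimal exponent.

The bound is attained by a simple rule: buy at date $n$ if the sign was favorable at some date since $an$. The difficulty is to control all prices at once. Near the top of the price range, surplus is so skewed that the arcsine approximation fails, and at a given date the rejection probability can exceed $A(a)$. We prove an inequality for the Poisson process which shows that this excess disappears under discounting.

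The conflict does not depend on measuring performance by exponents. When $r^*\le1/2$, the same rule minimizes the number of mistaken purchases at slightly unfavorable prices near the top of the range, among consistent ordinal algorithms that deter the seller. In the example, deterrence multiplies this number by about 21.

Section 2 reviews related work, and Sections 3 and 4 give the model. Section 5 treats cardinal data as a benchmark. Section 6 states the results, and Sections 7 and 8 prove the lower and upper bounds. The longer arguments are in the Appendix.

## 2. Literature

The closest papers are CL and its generalization, Cho and Libgober (2021), which treats sender-receiver games with undiscounted payoffs. Both construct algorithms and bound their errors from above. We take the market, the ordinal data and the efficiency criterion from CL, and we bound what any algorithm can do with those data. To our knowledge this tradeoff has not been identified before.

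Braverman, Mao, Schneider, and Weinberg (2018), Deng, Schneider, and Sivan (2019), and Lin and Chen (2024) study optimal play against no-regret learners. Chen and Lin (2023) show how a time-varying scheme exploits a receiver who best responds to empirical frequencies. Probine, Karabag, and Topcu (2025) study a receiver who estimates a fixed scheme from samples. Our seller also uses a fixed scheme, but our lower bound does not presume a particular learning rule.

The sign of cumulative surplus can be viewed as the action of a myopic observer. Harel, Mossel, Strack, and Tamuz (2021) use large deviations to measure how much is lost by observing actions rather than signals. Their loss comes from herding, while ours comes from the need to treat indifference correctly.

Statistically, our problem is to test a zero drift against a negative one. With full data, Stein's lemma gives an exponent that does not depend on the size of the test. In general the exponent is a quantile of the normalized log-likelihood ratio (Han (2003)), and our lower bound is a change of measure in that spirit. The information in the sign of Brownian motion is described by Azéma and Yor (1989), and Çetin, Jarrow, Protter, and Yildirim (2004) apply it to credit risk. Appendix B uses a random walk version of that description. Schulte-Geers and Stadje (2016) obtain related limit laws for walks with small drift. The positive definite minorant in Appendix A is a device familiar from linear programming bounds (Cohn and Elkies (2003)).

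## 3. Baseline Model

Quality is $H$ with probability $\pi_H\in(0,1)$ and $L$ with probability $\pi_L=1-\pi_H$. Buyers value the good at $v_H$ or $v_L$, and $\Delta=v_H-v_L$. There are $N_i>0$ buyers of type $i\in\{1,2\}$, with $N=N_1+N_2$. Low quality costs nothing. High quality costs $c_i$ when sold to type $i$, where $c_1>v_H>c_2>v_L>0$.

Write $C=N_1(c_1-v_H)$. The *lemons condition* is $C>N_2(v_H-c_2)$. Its relative slack is
$$r^*=1-\frac{N_2(v_H-c_2)}{C}\in(0,1).$$

The seller commits to a strategy $\sigma$, which assigns to each quality a finitely supported distribution on $[v_L,v_H]$. As in CL's baseline equilibrium, the price $v_H$ serves as a refusal to sell: nobody buys at it. For any other price $p$ in the support, put
$$m=\frac{p-v_L}{\Delta},\qquad \mu=\mathbf P(H\mid p).$$
Type 2 buyers know $\sigma$ and buy if and only if $\mu\ge m$.

The *baseline strategy* charges $v_L$ in state $L$ and $v_H$ in state $H$. It is optimal when all buyers are rational, and it then earns $\Pi_*=\pi_LNv_L$ (Rubinstein (1993)).

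## 4. The Machine Game

**4.1. Data and algorithms.** As in CL, every price in the support generates data in every period. For each such $p<v_H$, let $X_1,X_2,\dots$ indicate high quality in independent draws conditional on $p$. Cumulative surplus is $\Delta S_n$, where
$$S_n=\sum_{i=1}^n(X_i-m).$$
The *label* $\hat y_n$ is $+1$ if $S_n\ge0$ and $-1$ otherwise. This is CL's statistic (8.16), with valuations read as conditional on the price, and with dates shifted so that the first decision has one label. We write $\mathbf P_\mu$ for the law of the draws.

An *ordinal algorithm* maps the support and all labels up to date $n$ into a possibly random decision at each price. It may know every market parameter, and it faces no computational restriction. Type 1 buyers follow it. Let $q_n$ be the probability that they accept a given price at date $n$.

The seller's profit in each period is evaluated on a fresh draw from $\sigma$. Let $U_\delta(\sigma)$ be her expected profit, averaged with weights $(1-\delta)\delta^{n-1}$, and let $V_\delta=\sup_\sigma U_\delta(\sigma)$. As in CL, the algorithm is fixed before $\delta$ tends to 1.

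**4.2. Desired properties.** An *error* is a decision that differs from the rational one at a price with $\mu\ne m$. By Cramér's theorem, the current label errs with exponent
$$I=I(m,\mu)=m\log\frac m\mu+(1-m)\log\frac{1-m}{1-\mu}.$$

**Definition 4.1.** An algorithm is *consistent* if, for every $\sigma$, each error probability tends to zero. For $a\in(0,1]$, it is *$a$-efficient* if it is consistent and
$$\limsup_{n\to\infty}\frac1n\log\mathbf P(\text{error at date }n)\le-aI(m,\mu)$$
for every $\sigma$ and every price at which $m,\mu\in(0,1)$ are distinct.

**Definition 4.2.** An algorithm *deters* the seller if $\limsup_{\delta\to1}V_\delta\le\Pi_*$.

Deterrence is weaker than CL's conclusion that the baseline strategy is an exact best response.

## 5. Preliminary Benchmarks

**5.1. What deterrence requires.** Fix $\sigma$ and a price $p$ in its support. Let $r=(1-\delta)\sum_n\delta^{n-1}(1-q_n)$ be the discounted rejection rate of type 1. Let $g(p)$ be the seller's discounted profit conditional on $p$, less $(1-\mu)Nv_L$. Then
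$$U_\delta(\sigma)=\Pi_*+\sum_p\mathbf P(p)g(p),\qquad g(v_H)\le0 .$$
For $p<v_H$, the identity $p-\mu c_i=(1-\mu)v_L+\mu(v_H-c_i)-(\mu-m)\Delta$ gives
$$g=\mu C(r-r^*)-(1-\mu)rN_1v_L-(N-rN_1)(\mu-m)\Delta\quad\text{if }\mu\ge m,\tag{5.1}$$
$$g\le(1-r)\big[N_1(m-\mu)\Delta-\mu C\big]-(1-\mu)N_2v_L\quad\text{if }\mu<m.\tag{5.2}$$

**Lemma 5.1.** *Suppose the following hold as $\delta\to1$, uniformly over strategies and prices.*

*(a) For each $\mu_0>0$, we have $r\le\rho+o(1)$ whenever $\mu\ge\max\{m,\mu_0\}$.*

*(b) We have $(1-r)(m-\mu)=o(1)$ whenever $\mu<m$.*

*Then $\limsup V_\delta\le\Pi_*+\pi_HC(\rho-r^*)^+$. If $\rho<r^*$, then $V_\delta\le\Pi_*$ for all $\delta$ near 1.*

*Proof.* First let $\mu<m$. If $N_1(1-\mu)\Delta\le\mu C$, then (5.2) gives $g\le0$. Otherwise $1-\mu>C/(C+N_1\Delta)$, and (b) gives $g\le0$ for $\delta$ near 1.

Now let $\mu\ge m$, and take $\mu_0=N_1v_L/(C+N_1v_L)$. If $\mu\le\mu_0$, then (5.1) gives $g\le0$. Otherwise $g\le\mu C(\rho-r^*+o(1))$. Sum over prices, using $\sum_p\mathbf P(p)\mu=\pi_H$. □

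**5.2. Cardinal data.** There is no tradeoff in exponents if the size of the surplus is observed.

**Proposition 5.2.** *The rule that buys when $\Delta S_n\ge-n^{2/3}$ is 1-efficient. In every lemons market, the baseline strategy is a best response to it for $\delta$ near 1.*

*Proof.* Efficiency follows from Chernoff's bound and the continuity of $I$. If $\mu\ge m$, Hoeffding's inequality bounds $1-q_n$ by $\exp(-2n^{1/3}/\Delta^2)$. If $m-\mu\ge2n^{-1/3}/\Delta$, it gives the same bound for $q_n$. So Lemma 5.1 applies with $\rho=0$. The baseline strategy earns exactly $\Pi_*$. □

## 6. Statement of the Main Results

The *window algorithm* $\tau_a$ accepts a price at date $n$ if and only if $\hat y_j=+1$ for some $j$ with $an\le j\le n$. It uses no parameter other than $a$. Define
$$V(a)=\Pi_*+\pi_HC\,\big(A(a)-r^*\big)^+ .$$

**Theorem 6.1.** *Let $a\in(0,1]$.*

*(i) Every $a$-efficient ordinal algorithm has $\liminf_{\delta\to1}V_\delta\ge V(a)$, even if the seller may use only two prices.*

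*(ii) The algorithm $\tau_a$ is $a$-efficient and has $\lim_{\delta\to1}V_\delta=V(a)$.*

*(iii) Let $\mathcal K$ be a compact set of lemons markets on which $r^*>A(a)$. There is $\bar\delta<1$ such that the baseline strategy is a best response to $\tau_a$ throughout $\mathcal K$ whenever $\delta>\bar\delta$.*

*In particular, some $a$-efficient ordinal algorithm deters the seller if and only if*
$$a\le\sin^2\big(\pi\min\{r^*,1/2\}\big).$$

The next result does not ask for a uniform fraction of Cramér's exponent.

**Corollary 6.2.** *Fix all parameters except $c_1$. Suppose that an ordinal algorithm does not depend on $c_1$, and that each of its error probabilities decays at some exponential rate, which may depend on $\sigma$. Then it fails to deter the seller whenever $r^*>0$ is small enough.*

The proof uses the algorithm's behavior on a single two-price support. As we read CL's construction, its behavior on such a support depends neither on costs nor on the width of its price bins, once the bins separate the two prices. It therefore cannot be both efficient and deterrent on every compact set of lemons markets, as their Proposition 6.1 would require. The learning rate has to be tuned to a lower bound on $r^*$.

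To count mistakes, call a price $p<v_H$ *high* if $m>\pi_H$ and $mC>(1-m)N_1v_L$. Every price close enough to $v_H$ is high. For high prices put
$$r(p)=\frac{mC\,r^*}{mC-(1-m)N_1v_L},$$
so that $r(p)\to r^*$ as $p\uparrow v_H$. For $\mu<m$, let $M(p,\mu)=\sum_nq_n$ be the expected number of periods in which $p$ is mistakenly accepted when the support is $\{v_L,p\}$. Define
$$\ell(r)=\frac{1-r+\frac1{2\pi}\sin2\pi r}{2\sin^2\pi r}.$$

**Theorem 6.3.** *(i) If a consistent ordinal algorithm deters the seller, then at every high price with $r(p)<1$,*
$$\limsup_{\mu\uparrow m}I(m,\mu)M(p,\mu)\ge\ell(r(p)).$$

*(ii) Under $\tau_a$, the product $I(m,\mu)M(p,\mu)$ converges to $\ell(A(a))$ as $\mu\uparrow m$, at every $p\in(v_L,v_H)$.*

*Hence, if $r^*\le1/2$, the least value of $\sup_p\limsup_{\mu\uparrow m}IM$ among consistent ordinal algorithms that deter the seller is $\ell(r^*)$.*

*Proof.* See Appendix B. □

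Following the current label costs $\ell(1/2)=1/4$, whereas $\ell(r)\sim1/(2\pi^2r^2)$ as $r\to0$. For comparison, consider the cardinal rule that buys when $S_n\ge-z\sqrt n$, with $2z^2=\log(2/r^*)$. By Hoeffding's inequality it satisfies Lemma 5.1 with $\rho=r^*/2$, and it has $M\le(4z^2+2)/(m-\mu)^2$. So at a fixed high price, discarding magnitudes raises the cost of deterrence from $O(\log(1/r^*))$ to order $(1/r^*)^2$.

## 7. Screening with Two Prices

Fix $p\in(v_L,v_H)$ and consider strategies with support $\{v_L,p\}$. Any posterior $\mu\in(0,1)$ at $p$ is feasible if $p$ is used rarely enough. The label at $v_L$ is always $+1$, so the law of the data depends only on $\mu$. Write $q_n(\mu)$ for the probability of accepting $p$. Let $r_n=1-q_n(m)$ be the probability of rejecting it at indifference.

For $0<\mu<m$, the likelihood ratio of the first $k$ draws is
$$\frac{d\mathbf P_\mu}{d\mathbf P_m}=e^{-kI-\eta S_k},\qquad\eta=\log\frac{m(1-\mu)}{\mu(1-m)}>0.\tag{7.1}$$
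Let $E_{k,n}$ be the event that $S_j<0$ for all $k\le j\le n$. By Donsker's theorem and Lévy's arcsine law for the last zero of a Brownian motion $W$,
$$\mathbf P_m(E_{\lceil an\rceil,n})\to\mathbf P\big(W<0\text{ on }[a,1]\big)=A(a).\tag{7.2}$$
The steps are bounded by 1, so (7.2) also holds when $m$ varies with $n$, provided that $nm(1-m)\to\infty$.

**Lemma 7.1.** *For every ordinal algorithm, $0<\mu<m$ and $1\le k\le n$,*
$$q_n(\mu)\ge e^{-kI}\big(\mathbf P_m(E_{k,n})-r_n\big).$$

*Proof.* On $E_{k,n}$, the first $k$ draws $\omega$ determine all $n$ labels. They therefore determine the probability $\phi(\omega)$ of buying. Only sequences $\omega$ with $S_k<0$ matter, and for these (7.1) gives $\mathbf P_\mu(\omega)\ge e^{-kI}\mathbf P_m(\omega)$. Lowering the chance of high quality makes it more likely that the walk stays negative, so $\mathbf P_\mu(E_{k,n}\mid\omega)\ge\mathbf P_m(E_{k,n}\mid\omega)$. Thus
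$$q_n(\mu)\ge\sum_\omega\phi(\omega)\mathbf P_\mu(\omega)\mathbf P_\mu(E_{k,n}\mid\omega)\ge e^{-kI}\,\mathbf P_m(E_{k,n}\cap\{\text{buy}\}).$$
The last probability is at least $\mathbf P_m(E_{k,n})-r_n$. □

Suppose that $q_n(\mu)$ decays with exponent at least $aI$ for even one $\mu\in(0,m)$. Take $k=\lceil a'n\rceil$ with $a'<a$, so that $e^{kI}q_n(\mu)\to0$. Applying (7.2) and letting $a'\uparrow a$ gives
$$\liminf_{n\to\infty}r_n\ge A(a).\tag{7.3}$$

**Lemma 7.2.** *Let the algorithm be ordinal and consistent, let $p$ be high, and put $\bar r_\delta=(1-\delta)\sum_n\delta^{n-1}r_n$. As $\delta\to1$, strategies with support $\{v_L,p\}$ secure*
$$V_\delta\ge\Pi_*+\frac{\pi_H}m\big[mC-(1-m)N_1v_L\big]\big(\bar r_\delta-r(p)\big)-o(1).$$

*Proof.* Choose posteriors $\varepsilon\in(0,\pi_H)$ at $v_L$ and $\mu\in(m,1)$ at $p$. Then $p$ has probability $(\pi_H-\varepsilon)/(\mu-\varepsilon)$, and type 2 strictly prefers to buy at both prices. Acceptance probabilities are polynomials in $\mu$. So at fixed $\delta$ we may let $\mu\downarrow m$, by dominated convergence.

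In this limit, (5.1) gives
$$g(p)=\big[mC-(1-m)N_1v_L\big]\big(\bar r_\delta-r(p)\big).$$
Consistency implies that the rejection rate at $v_L$ vanishes as $\delta\to1$, so $g(v_L)=O(\varepsilon)+o(1)$. The data do not depend on $\varepsilon$, and we let $\varepsilon\to0$. □

*Proof of Theorem 6.1(i).* Combine (7.3) with Lemma 7.2 and let $p\uparrow v_H$. This gives $\liminf V_\delta\ge\Pi_*+\pi_HC(A(a)-r^*)$. Also, the baseline strategy generates the same data as a strategy with the same support and a positive posterior at $v_L$. By consistency it earns $\Pi_*-o(1)$. □

*Proof of Corollary 6.2.* Choose $p$ with $m>\pi_H$ and $mN_2(v_H-c_2)>(1-m)N_1v_L$. This price is high for every admissible $c_1$, and $r(p)\to0$ as $r^*\to0$. Exponential decay at one $\mu<m$ gives (7.3) for some $a>0$ that does not depend on $c_1$. Apply Lemma 7.2 once $r(p)<A(a)$. □

## 8. The Algorithm

**8.1. Convergence.** Let $0<\mu<m$. By (7.1), $e^{jI+\eta S_j}$ is a martingale with mean one under $\mathbf P_\mu$. If $\tau_a$ buys at date $n$, this martingale has reached $e^{anI}$. The maximal inequality and Pinsker's inequality give
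$$q_n\le e^{-anI}\le e^{-2an(m-\mu)^2}.\tag{8.1}$$
If $0<m<\mu<1$, an error requires $S_n<0$, which has probability at most $e^{-nI}$. No errors occur when $m=0$ or $\mu\in\{0,1\}$. Hence $\tau_a$ is $a$-efficient.

**8.2. Uniformity over prices.** The limit (7.2) is not uniform in $m$. If $n(1-m)$ is just below 1, a single low draw makes $S_n$ negative. The probability of $E_{n,n}$ is then close to $1-1/e$, which exceeds $A(1)=1/2$. The following inequality shows that a discounting seller cannot profit from this effect.

**Lemma 8.1.** *Let $Z$ be a Poisson process of rate 1, and let $F(s,t)=\mathbf P(Z_u>u\text{ for all }u\in[s,t])$. For all $\lambda>0$ and $a\in(0,1]$,*
$$\int_0^\infty\lambda e^{-\lambda t}F(at,t)\,dt\le A(a).$$

*Proof.* See Appendix A. □

**Lemma 8.2.** *For every $\mu_0\in(0,1)$,*
$$\limsup_{\delta\to1}\ \sup_{\mu_0\le m<1}\ (1-\delta)\sum_n\delta^{n-1}\mathbf P_m(E_{\lceil an\rceil,n})\le A(a).$$

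*Proof.* The discount weights are the law of $n=\lceil\xi/\log(1/\delta)\rceil$, where $\xi$ is standard exponential. Take any sequence of pairs $(\delta,m)$ with $\delta\to1$ and $m\ge\mu_0$. Pass to a subsequence on which $\log(1/\delta)/(1-m)\to\lambda\in[0,\infty]$. In each case we fix $\xi$ and then use bounded convergence.

If $\lambda=0$, then $nm(1-m)\to\infty$ and (7.2) applies.

If $\lambda=\infty$, the chance of any low draw is at most $n(1-m)\to0$.

Otherwise $m\to1$ and $n(1-m)\to t=\xi/\lambda$. Now $S_j$ equals $j(1-m)$ minus the number of low draws. With time scaled by $1-m$, that count converges to $Z$. The count is integer-valued and increasing. So the event is determined by its values at the start of the window and at the dates when scaled time reaches each integer in the window. Its probability therefore converges to $F(at,t)$ unless $at$ or $t$ is an integer. Lemma 8.1 completes the proof. □

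*Proof of Theorem 6.1(ii) and (iii).* If $m\le\mu<1$, then $S_j\ge\sum_{i\le j}(X_i-\mu)$. The rejection probability is thus at most that at an indifference price with posterior $\mu$. If $\mu=1$, it is zero. So Lemma 8.2 gives condition (a) of Lemma 5.1 with $\rho=A(a)$. By (8.1), $(m-\mu)q_n\le(an)^{-1/2}$ when $\mu<m$, which gives condition (b). Lemma 5.1 and part (i) now prove (ii).

These estimates involve no market parameter. The constants in the proof of Lemma 5.1 are positive and continuous in the parameters, so its second conclusion holds uniformly on $\mathcal K$. Since $\tau_a$ always accepts $v_L$, the baseline strategy earns exactly $\Pi_*$. This proves (iii). □

**8.3. An ensemble version.** CL also ask that the decision rule be a weighted vote of single-threshold classifiers, built recursively with one classifier per period. Against a bounded number of prices, this costs nothing in the limit.

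**Proposition 8.3.** *For $a<1$ there is an $a$-efficient ordinal algorithm of this form such that, for each fixed $G\ge2$, the seller's optimal profit with at most $G$ prices tends to $V(a)$ as $\delta\to1$.*

*Proof.* List the prices below $v_H$ as $p_1<\dots<p_k$, where $k\le G$. Let $h_i(p)=+1$ if $p\ge p_i$ and $-1$ otherwise, and let $h_{k+1}\equiv-1$. On these prices, $(h_i-h_{i+1})/2$ is the indicator of $p_i$.

Start with score zero and visit the prices cyclically, for two periods each. At the start of a visit to $p_i$, let $z=\pm1$ be the decision of $\tau_a$ there. If the score at $p_i$ differs from $z$, add $zh_i/2$ and then $-zh_{i+1}/2$. Otherwise add two classifiers with weight zero. Buy where the score is nonnegative. The only additional state is the date and the last date of a positive label at each price.

Between visits all scores lie in $\{-1,0,1\}$, and halfway through a visit they have moved by at most $1/2$. So the vote agrees with $\tau_a$ at any price where $\tau_a$ has been constant for the last $6G$ periods. A union bound gives $a$-efficiency.

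A spell of acceptance by $\tau_a$ that begins at date $j$ lasts through $\lfloor j/a\rfloor$. Hence $\tau_a$ switches $O(\log n)$ times by date $n$. At each price, the two algorithms then differ in $O(G\log n)$ of the first $n$ periods. The seller's payoffs differ by $o(1)$, uniformly in $\sigma$, and Theorem 6.1 applies. □

## 9. Conclusion

Signs of cumulative surplus are enough to learn the rational decision at Cramér's rate. But they make indifference look like bad news for long stretches, and a seller can use those stretches to separate algorithmic buyers from rational ones. An algorithm that prevents this must remember favorable evidence for longer, and the arcsine law determines how much longer. Our upper bound uses the fact that there are two qualities, so that surplus at high prices is skewed downward. We leave richer quality distributions open.

## Appendix A. Proof of Lemma 8.1

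For $z>0$, put
$$\nu(z)=e^{-z}\frac{z^{\lfloor z\rfloor}}{\lfloor z\rfloor!},\qquad f(z)=2\pi z\,\nu(z)^2 .$$
The function $f$ is continuous. It oscillates around 1 and tends to 1 by Stirling's formula. We first reduce the lemma to the following estimate.

**Lemma A.1.** *For all $x,w>0$, we have $\sum_{j\ge1}e^{-xj}f(jw)\le1/x$.*

*Proof of Lemma 8.1.* Let $s$ be a noninteger, and put $k=\lfloor s\rfloor$. Given $Z_s=i>s$, the process $u-Z_u$ returns to zero almost surely, and it does so at an integer time. By the ballot theorem (Takács (1967)), the first return is at $j$ with probability $\frac{i-s}{j-s}\mathbf P(Z_{j-s}=j-i)$.

Sum over $i$, and let $Y$ be binomial with parameters $j$ and $w=s/j$. The probability that $Z_s>s$ and the first return is at $j$ equals
$$\mathbf P(Z_j=j)\,\frac{\mathbf E(Y-s)^+}{j-s}=\frac sj\,\nu(s)\,\nu(j-s).$$
Here we used de Moivre's identity $\mathbf E(Y-s)^+=j\binom{j-1}kw^{k+1}(1-w)^{j-k}$. Summing over $j>t$ gives $F(s,t)$.

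Integrate term by term and substitute $w=at/j$. With $x=\lambda w/a$, this yields
$$\int_0^\infty\lambda e^{-\lambda t}F(at,t)\,dt=\int_0^a\Big[x\sum_{j\ge1}e^{-xj}\sqrt{f(jw)f(j(1-w))}\Big]\frac{dw}{2\pi\sqrt{w(1-w)}}.$$
By Cauchy–Schwarz and Lemma A.1, the bracket is at most 1. The remaining integral is $A(a)$. □

*Proof of Lemma A.1.* Let $B_k(z)$ be the $k$th Bernoulli polynomial evaluated at the fractional part $\{z\}$. With $y=\{z\}-\frac12$, we have $B_1=y$, $B_2=y^2-\frac1{12}$ and $B_3=y^3-\frac y4$. Define
$$\chi(z)=\begin{cases}2-|z|,&|z|\le1,\\1/|z|,&|z|\ge1,\end{cases}\qquad\omega(z)=0.49\,\frac{1-16z^2}{(1+16z^2)^2},\qquad\varphi=B_2\chi+\omega .$$
Steps 1 and 2 show that $f\le1-\varphi$ on $(0,\infty)$. Step 3 uses the fact that $\varphi$ is positive definite.

*Step 1: $z\ge1$.* Away from the integers, $(\log f)'=-2B_1/z$. Hence $\log f(z)=\int_z^\infty2B_1(u)u^{-1}du$. The periodic function $D=y^2/2-y^4$ is continuous and nonnegative, and $D'=-4B_3$. Three integrations by parts give
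$$\log f(z)=-\frac{B_2}z-\frac{B_3}{3z^2}+\frac D{6z^3}-\frac12\int_z^\infty\frac{D(u)}{u^4}\,du\ \le\ -b-\frac{b^2}2+\frac{h(y)}{z^2},$$
where $b=B_2/z\in[-\frac1{12},\frac16]$ and
$$h(y)=\frac{B_2^2}2-\frac{B_3}3+\frac D6=\frac1{288}+\frac y{12}-\frac{y^3}3+\frac{y^4}3 .$$
Since $h'=(1-2y)^2(1+4y)/12$, we have $h\le h(\pm\frac12)=7/288$. If $b<0$, then $|y|<0.3$ and $h\le h(0.3)<0.0222$.

The second derivative of $e^{-b-b^2/2}$ is $b(2+b)e^{-b-b^2/2}$. On our range it is at most 0 for $b<0$, and at most $2b$ for $b\ge0$. Put $c=1/(40z^2)$. Then
$$f\le(1-b)(1+0.0225/z^2)\le1-b+c\qquad\text{if }b<0,$$
$$f\le(1-b+b^3/3)(1+c)\le1-b+c\qquad\text{if }b\ge0 .$$
The last inequality uses $b^2(1+c)/3\le c$. Finally, $-z^2\omega(z)$ is increasing for $z\ge1$ and exceeds $1/40$ at $z=1$. So $c\le-\omega$, and $f\le1-\varphi$.

*Step 2: $z\le1$.* We must show that $\omega\le\psi$, where
$$\psi=1-f-B_2\chi=\tfrac23+\tfrac{13}6z-3z^2+z^3-2\pi ze^{-2z}.$$
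We have $\psi''=(1-z)(8\pi e^{-2z}-6)$. So $\psi$ is convex up to $\frac12\log(4\pi/3)>0.7$, and concave from there to 1. The function $\omega$ first decreases and then increases, so its maximum on any interval is at an endpoint. To four decimals:

| $z$ | $1/8$ | $1/3$ | $0.6$ | $0.8$ | $1$ |
|---|---|---|---|---|---|
| $\psi$ | $0.2809$ | $0.0173$ | $-0.0328$ | $-0.0228$ | |
| $\psi'$ | $-2.2065$ | $-0.5753$ | $0.0252$ | | $0.0170$ |
| $\omega$ | | $-0.0494$ | $-0.0510$ | $-0.0358$ | $-0.0254$ |

- On $[0,\frac14]$, the tangent at $\frac18$ gives $\psi\ge0.556(1-4z)$. The inequality $1+u\le\frac98(1+2u^2)$, with $u=4z$, gives $\omega\le0.552(1-4z)$.
- On $[\frac14,\frac13]$, the tangent at $\frac13$ gives $\psi>0\ge\omega$.
- On $[\frac13,0.6]$, the tangent at $0.6$ gives $\psi>-0.04>\omega$.
- On $[0.6,1]$, the derivative $\psi'$ rises and then falls, and it is positive at both ends. So $\psi$ is increasing. Thus $\psi>-0.033>\omega$ on $[0.6,0.8]$, and $\psi>-0.023>\omega$ on $[0.8,1]$.

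*Step 3.* The function $B_2(z)=\sum_{k\ge1}\cos(2\pi kz)/(\pi k)^2$ is positive definite. So is $\omega(z)=0.49\int_0^\infty ue^{-u}\cos(4zu)\,du$. So is $\chi$, by Pólya's criterion, because it is even, convex on $[0,\infty)$, and decreasing to zero there.

Hence $j\mapsto e^{-x|j|}\varphi(jw)$ is an even, summable, positive definite sequence on $\mathbb Z$. Its sum is therefore nonnegative. Since $\varphi(0)<5/6$,
$$\sum_{j\ge1}e^{-xj}f(jw)\le\frac1{e^x-1}+\frac{\varphi(0)}2\le\frac1x-\frac12+\frac x{12}+\frac5{12}.$$
This proves the lemma for $x\le1$.

For $x\ge1$, note that $f\le\pi/e$ on $(0,1]$ and $f\le1+\frac1{12}+\frac1{40}$ on $[1,\infty)$. So $f\le3/2$, and the lemma follows from $e^x-1\ge3x/2$. □

## Appendix B. Proof of Theorem 6.3

Fix $m\in(0,1)$, put $s^2=m(1-m)$, and keep the notation of Section 7. Let $R$ have density $ze^{-z^2/2}$ on $(0,\infty)$. We use two classical results.

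First, a centered random walk with step variance $s^2$, conditioned to be strictly positive at dates $1,\dots,k$, satisfies $S_k/(s\sqrt k)\Rightarrow R$ (Iglehart (1974), Bolthausen (1976)).

Second, let $\gamma$ be the last zero of $W$ before time 1. Then $\gamma$ has the arcsine law, and $W_1=\pm\sqrt{1-\gamma}\,R$, where the fair sign, $\gamma$ and $R$ are independent (Revuz and Yor (1999), Chapter XII). Equivalently,
$$\gamma=\sin^2\pi U,\qquad W_1=-R\cos\pi U,$$
with $U$ uniform on $(0,1)$ and independent of $R$.

Define
$$\Lambda(x,u)=\mathbf E\,e^{-x+\sqrt{2x}\,R\cos\pi u},\qquad\beta(x,r)=\int_r^1\Lambda(x,u)\,du .$$
The function $\Lambda$ decreases in $u$. So $\beta$ is decreasing and convex in $r$. It is also jointly continuous.

**Lemma B.1.** *Suppose that $\mu_n<m$ and $nI(m,\mu_n)\to x\in(0,\infty)$, possibly along a subsequence. Every ordinal algorithm has $q_n(\mu_n)\ge\beta(x,r_n)-o(1)$. The algorithm $\tau_a$ has $q_n(\mu_n)\to\beta(x,A(a))$.*

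*Proof.* Work under $\mathbf P_m$, and let $L_n$ be the likelihood ratio (7.1) of $n$ draws. Since $I\sim\eta^2s^2/2$, we have $\eta s\sqrt n\to\sqrt{2x}$. Hence $L_n\Rightarrow L=e^{-x-\sqrt{2x}W_1}$.

For $\tau_a$, the purchase indicator converges jointly with $L_n$ to $\mathbf 1\{U>A(a)\}$. The variables $L_n$ are uniformly integrable because $\mathbf EL_n=\mathbf EL=1$. This proves the second claim.

For the first claim, consider the final run of equal labels up to date $n$. Let $\gamma_n$ be the last date in this run at which $|S_j|$ takes its smallest value over the run. Then $|S_{\gamma_n}|\le1$. The field $\mathcal G_n$ generated by $\gamma_n$ and the path up to $\gamma_n$ determines every label. Given $\mathcal G_n$, the remaining path $S_{\gamma_n+i}-S_{\gamma_n}$ is a walk of length $n-\gamma_n$, conditioned to have strictly the sign $\hat y_n$.

Couple the rescaled walks so that they converge uniformly to $W$. Every limit point of $\gamma_n/n$ is a zero of $W$. Moreover, $W$ takes both signs in every left neighborhood of $\gamma$. Therefore $\gamma_n/n\to\gamma$. Define $U_n\in[0,1]$ by $\cos\pi U_n=-\hat y_n\sqrt{1-\gamma_n/n}$. Then $U_n\Rightarrow U$, and $n-\gamma_n\to\infty$ in probability.

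Let $\Lambda_K$ be defined like $\Lambda$, with the exponential truncated at $K$. The conditioned limit theorem gives
$$\mathbf E\big[\min\{L_n,K\}\mid\mathcal G_n\big]-\Lambda_K(x,U_n)\to0\quad\text{in probability}.$$
Let $\phi_n\in[0,1]$ be the probability of buying given the labels. It is $\mathcal G_n$-measurable and has mean $1-r_n$. Thus
$$q_n(\mu_n)=\mathbf E[\phi_nL_n]\ge\mathbf E[\phi_n\Lambda_K(x,U_n)]-o(1).$$
Every subsequence has a further subsequence on which $r_n\to r$ and $(\phi_n,U_n)\Rightarrow(\phi,U)$. Since $\mathbf E\phi=1-r$ and $\Lambda_K$ decreases in $u$,
$$\mathbf E[\phi\,\Lambda_K(x,U)]\ge\int_r^1\Lambda_K(x,u)\,du .$$
Let $K\to\infty$. □

**Lemma B.2.** *For $r\in(0,1)$, we have $\int_0^\infty\beta(x,r)\,dx=\ell(r)$.*

*Proof.* For $t\in(0,\pi)$, the Gaussian quadrant integral is
$$\iint_{y,z>0}e^{-(y^2+z^2-2yz\cos t)/2}\,dy\,dz=\frac{\pi-t}{\sin t}.$$
Differentiating in $t$ and substituting $x=y^2/2$ gives
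$$\int_0^\infty\Lambda(x,t/\pi)\,dx=\frac1{\sin^2t}+\frac{(\pi-t)\cos t}{\sin^3t}=-\frac d{dt}\Big[\frac{\pi-t}{2\sin^2t}+\frac{\cot t}2\Big].$$
The bracket vanishes as $t\uparrow\pi$. Integrate from $\pi r$ to $\pi$ and divide by $\pi$. □

*Proof of Theorem 6.3.* Parametrize $\mu<m$ by $I\in(0,\infty)$.

For (ii), write $IM=\int_0^\infty q_{\lceil x/I\rceil}\,dx$. By (8.1), the integrand is at most $e^{-ax}$. Lemmas B.1 and B.2 and dominated convergence give the limit $\ell(A(a))$.

For (i), deterrence and Lemma 7.2 give $\limsup_{\delta\to1}\bar r_\delta\le r(p)$. This restricts the $r_n$ only on average, so we average over time scales. Integrating $\bar r_\delta/(1-\delta)$ in $\delta$ yields
$$\sum_n\frac{r_n\delta^n}n\le\big(r(p)+o(1)\big)\log\frac1{1-\delta}.$$
Take $\delta=1-1/T$ and use $1-\delta^n\le n/T$. Then
$$\sum_{n\le T}\frac{r_n}n\le\big(r(p)+o(1)\big)\log T.\tag{B.1}$$

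Fix $X>1$ and put $\ell_X(r)=\int_{1/X}^X\beta(x,r)\,dx$. This function is continuous, decreasing and convex on $[0,1]$. By Lemma B.1 and compactness, there are $\varepsilon_n\to0$ such that $q_n\ge\beta(nI,r_n)-\varepsilon_n$ whenever $nI\in[1/X,X]$.

Suppose that $IM\le Q$ for all $I\le I_0$. For large $T$,
$$Q\log(XTI_0)\ge\int_{1/(XT)}^{I_0}M\,dI\ge\sum_{X/I_0\le n\le T}\frac{\ell_X(r_n)-X\varepsilon_n}n\ge\big(\ell_X(r(p))-o(1)\big)\log T.$$
The last step uses Jensen's inequality and (B.1). Hence $Q\ge\ell_X(r(p))$, and letting $X\to\infty$ proves (i).

For the final assertion, let $p\uparrow v_H$ in (i), and take $a=\sin^2\pi r^*$ in (ii). This $\tau_a$ deters the seller by Theorem 6.1. □
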